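\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{ass}{Assumption}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\begin{document}

\title{Distributed soft thresholding on directed networks with unbounded delays: convergence and sharp rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the distributed iterative soft thresholding algorithm (DISTA), whose convergence was established by Ravazzi, Fosson, and Magli for synchronous regular networks. The asynchronous theory of such methods gives a linear rate, or tolerates unbounded delays, when every local loss is strongly convex. Compressed measurements exclude this hypothesis. We prove that, on any strongly connected directed network, DISTA converges under all totally asynchronous schedules if and only if its fixed point is unique, which is the case for almost all sensing matrices. We give an explicit linear rate that holds for every schedule, and show that it is optimal up to an absolute constant, jointly in the gradient weight, the conditioning, and the mixing time. If delays are bounded, convergence is linear for all data.
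\end{abstract}

\begin{IEEEkeywords}
Distributed compressed sensing, asynchronous iterations, directed graphs, soft thresholding, linear convergence.
\end{IEEEkeywords}

\section{Introduction}
In distributed compressed sensing, each node of a network takes a few linear measurements of one sparse signal. No node can reconstruct the signal alone, and without a fusion center the nodes must cooperate through local messages. DISTA \cite{RFM13} does this with very little memory: a node averages the estimates it receives, takes a gradient step on its own data, and thresholds the result.

The main theorem of \cite{RFM13} states that DISTA converges to a fixed point if the graph is undirected and regular, the weights are uniform, and the stepsizes satisfy $\tau_v\|A_v\|^2<1$. Updates are synchronous and no rate is given. Regularity is also assumed in the journal version \cite{RFM15} and in the recent survey \cite{survey}.

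Sensor networks, however, have one-way links, lost packets, and no common clock. The standard worst-case model for the last two is \emph{total asynchrony} \cite{BT}, which puts no bound on delays. The closest result we know for algorithms of this type is due to Wu, Liu, Magn\'usson, and Johansson \cite{Wu}. On undirected graphs, they obtain convergence under total asynchrony, and linear rates, provided that every local loss is strongly convex. For least squares, this means that every node has at least as many measurements as unknowns.

We remove this hypothesis for DISTA, together with all symmetry of the network, and we leave the update rule unchanged. Uniqueness of the fixed point turns out to be necessary and sufficient for totally asynchronous convergence, and it holds for almost all sensing matrices. Moreover, the worst-case decay exponent per round of information exchange is of exact order
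\[
\frac{q\mu}{(1+qL)^2}.
\]
Here $q$ is the weight of the gradient term, $L$ is a mixing time of the network, and $\mu$ is the least eigenvalue of an $n\times n$ matrix that pools the data of all nodes. The proof follows the error along a random walk that runs backward in time. Delays affect the times that this walk visits, but not the law of the nodes that it visits.

\section{Problem formulation}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, $x_v$ for the $v$-th column of $X$, and $\one$ for the all-ones vector. Stochastic means row-stochastic. Given $\alpha>0$, the maps
\[
\eta(s)=\mathrm{sgn}(s)\max\{|s|-\alpha,0\},\qquad \chi(s)=s-\eta(s)
\]
act entrywise on vectors, and $\chi(x)/\alpha$ is a subgradient of $\|\cdot\|_1$ at $\eta(x)$. Both maps are nondecreasing, so
\begin{gather}
(\eta(x)-\eta(x'))_i\,(\chi(x)-\chi(x'))_i\ge0\quad\text{for all }i,\label{sign}\\
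\|\eta(x)-\eta(x')\|^2+\|\chi(x)-\chi(x')\|^2\le\|x-x'\|^2.\label{firm}
\end{gather}

\subsection{Model and assumptions}
Each of the $N$ nodes $v\in\V$ holds $A_v\in\R^{m\times n}$ and $y_v\in\R^m$. Typically $m\ll n$ and $y_v$ is a noisy measurement of a sparse vector, but we allow arbitrary data. Node $v$ gives weight $P_{vw}$ to messages from node $w$.

\begin{ass}\label{A1}
$P$ is stochastic and $W=P^2$ is irreducible.
\end{ass}

This holds for any positive weights on a strongly connected directed graph with self-loops. In particular, it holds on each connected component of the networks in \cite{RFM13}. We denote by $\nu$ the stationary distribution of $W$, and define
\[
\mathcal J_\nu(x)=\sum_{v\in\V}\nu_v\tau_v\|y_v-A_vx\|^2+2\lambda\|x\|_1 ,
\]
where $\lambda>0$ and $\tau_v>0$ is the stepsize of node $v$. This is the ordinary Lasso functional when $\nu_v\tau_v$ does not depend on $v$. Such reweighting is a known effect of row-stochastic mixing \cite{Xin}.

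\section{Asynchronous distributed iterative soft thresholding}
\subsection{Algorithm description}
Let $q\in(0,1)$. The DISTA operator is $(\Gamma X)_v=\eta(\psi_v(X))$, where
\[
\psi_v(X)=(1-q)\sum_wW_{vw}x_w+q\big(x_v+\tau_vA_v^\T(y_v-A_vx_v)\big).
\]
The product by $W$ takes two exchanges, and either may deliver outdated values. A \emph{schedule} consists of sets $\mathcal T_v\subseteq\{0,1,\dots\}$ of update times and of reading times $\sigma_{vwu}(t)\in\{0,\dots,t\}$. For $t\in\mathcal T_v$,
\begin{equation}\label{async}
\begin{split}
x_v(t+1)=\eta\Big[&(1-q)\sum_{w,u}P_{vw}P_{wu}\,x_u(\sigma_{vwu}(t))\\
&+q\big(x_v(t)+\tau_vA_v^\T(y_v-A_vx_v(t))\big)\Big],
\end{split}
\end{equation}
and $x_v(t+1)=x_v(t)$ otherwise. The schedule may be chosen by an adversary who knows the data.

Following \cite{BT}, a schedule is \emph{totally asynchronous} if every $\mathcal T_v$ is infinite and every $\sigma_{vwu}(t)$ tends to infinity. It is \emph{$B$-bounded} if each node updates at least once in any $B$ consecutive times and $\sigma_{vwu}(t)>t-B$. The case $B=1$ is the iteration $X(t+1)=\Gamma X(t)$ of \cite{RFM13}.

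We measure progress by the \emph{depth} $d_v(t)$, a nodewise version of the epoch counters in \cite{Wu,MIM}. Initial values have depth $0$. An updated value has depth one plus the least depth of the values that enter \eqref{async} with positive weight, including $x_v(t)$. A value that is not updated keeps its depth.

Suppose that all values from time $t_j$ on have depth at least $j$. Once earlier values are no longer read and every node has updated again, all depths are at least $j+1$. Hence $d_v(t)\to\infty$ under total asynchrony, and
\begin{equation}\label{depth}
d_v(t)\ge\lfloor t/(2B-1)\rfloor
\end{equation}
for a $B$-bounded schedule. In the synchronous case, $d_v(t)=t$.

\subsection{Discussion and comparison with related work}
Three groups of results are relevant.

\subsubsection{Synchronous gradient methods}
For symmetric $P$ and equal stepsizes, DISTA is an instance of proximal decentralized gradient descent (Prox-DGD) \cite{YLY,ZY}. It is then a proximal gradient method for a penalized Lasso, and its linear convergence follows from centralized theory \cite{TY,BL}. We claim no novelty for that case. Statistical guarantees on undirected graphs are given in \cite{Ji}. These analyses use a penalized objective, which a directed network does not provide in general.

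\subsubsection{Asynchronous methods}
The classical guarantee under total asynchrony requires a contraction in a maximum norm \cite{BT}. Theorems 1 and 2 of \cite{Wu} obtain one from strong convexity of each local loss. Without strong convexity, they require bounded delays and give no rate. Their losses are more general than ours, and their stepsize range corresponds to Assumption~\ref{A2} below.

The gradient-tracking method of \cite{TSS} solves the Lasso exactly and linearly on directed graphs, but it needs a delay bound and a stepsize that depends on it. Unbounded delays are handled in \cite{HY} through delay-dependent stepsizes, and in \cite{MIM} with a master node. Our results use neither a master node nor any information on the delays.

\subsubsection{Common fixed points}
Distributed solvers for linear equations \cite{MLM} and for paracontractions \cite{FM} exploit strict convexity of the Euclidean norm, and we borrow this argument in Theorem~\ref{fix}. We adapt several other ideas. The oscillating schedule in Theorem~\ref{conv} follows \cite[Sec.~7.1, Example 1.2]{BT}, and the argument for delayed averaging is also from \cite{BT}. Theorem~\ref{generic} is a network counterpart of the generic uniqueness of the Lasso \cite{Tib}. Unrolling an iteration into a computation tree is standard in message passing \cite{WF}. Our contribution to the method is the pair of contraction estimates on that tree, Propositions~\ref{sharp} and~\ref{soft}.

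\section{Main results}
\subsection{Theoretical results}
Theorems~\ref{fix}--\ref{generic} hold under Assumption~\ref{A1} and the following condition. All proofs are in the Appendix.

\begin{ass}\label{A2}
$\tau_v\|A_v\|^2<2$ for all $v\in\V$.
\end{ass}

We set $H_v=\tau_vA_v^\T A_v$ and $\theta=\min\{1,2-\max_v\|H_v\|\}$. The first result is preparatory. Its part (b) is the directed version of a known bias bound \cite{YLY,Wu}.

\begin{theorem}[Fixed points]\label{fix}
(a) $\Gamma$ has a fixed point $X^\star$, and $\Fix(\Gamma)=\{X^\star+e\one^\T:e\in K\}$ for a polytope $K\subset\R^n$.

(b) If $\alpha=q\lambda$ and $q\le1/2$, every fixed point satisfies $\mathcal J_\nu(x_v^\star)\le\min\mathcal J_\nu+Cq$ for all $v$, with $C$ independent of $q$.
\end{theorem}

\begin{theorem}[Convergence]\label{conv}
(a) For every $X(0)$ there are $C>0$ and $\rho\in(0,1)$ such that, for all schedules and all $v,t$,
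\[
\dist(x_v(t),\,x_v^\star+K)\le C\rho^{\,d_v(t)}.
\]

(b) Let $N\ge2$. Then $X(t)$ converges for every $X(0)$ and every totally asynchronous schedule if and only if $\Gamma$ has a unique fixed point. In that case the limit is the fixed point.

(c) Under any $B$-bounded schedule, $X(t)$ converges geometrically in $t$ to a fixed point, whether or not it is unique.
\end{theorem}

Part (c) with $B=1$ contains \cite[Theorem 2]{RFM13}.

The explicit rate involves two parameters. The first describes the network. Put $Q=qI+(1-q)W$, and let $L$ be the least positive integer such that
\begin{equation}\label{mix}
\frac1L\sum_{k=0}^{L-1}(Q^k)_{vw}\ge\frac{\nu_w}{2}\qquad\text{for all }v,w.
\end{equation}
If $h$ is the largest expected hitting time of the chain $W$, then $L\le1+2h/(1-q)$ (Lemma~\ref{hit}). For the uniform complete graph and $q\le1/2$, direct computation gives $L\le4$ for every $N$.

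The second describes the data. Let $X^\star$ be a fixed point, let $z_v=\chi(\psi_v(X^\star))\in[-\alpha,\alpha]^n$, and let $R>0$. Define
\begin{gather*}
\Lambda_v=\mathrm{diag}_i\Big(\min\Big\{1,\frac{\alpha-|z_{v,i}|}{qR}\Big\}\Big),\\
\mu=\lambda_{\min}\Big(\sum_{v\in\V}\nu_v(H_v+\Lambda_v)\Big).
\end{gather*}
The matrix $\Lambda_v$ records the margins by which coordinates are thresholded to zero, as in the centralized analysis \cite{BL}. Thus $\mu$ can be positive even if the whole network has fewer than $n$ measurements.

\begin{theorem}[Rate]\label{rate}
If $\max_v\|x_v(0)-x_v^\star\|\le R$, then for all schedules and all $v,t$,
\[
\|x_v(t)-x_v^\star\|\le2R\exp\Big(-\frac{\theta\,q\mu}{800\,(1+qL)^2}\,d_v(t)\Big).
\]
\end{theorem}

\begin{theorem}[Generic sensing matrices]\label{generic}
Fix $P$. For Lebesgue-almost every $(A_v)_{v\in\V}$, the following holds for all $(y_v)$, all admissible $(\tau_v)$, and all $\lambda,R>0$. With $\alpha=q\lambda$, the fixed point is unique for every $q\in(0,1)$, and $\inf_{q\in(0,1)}\mu>0$.
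\end{theorem}

With Gaussian matrices, for example, DISTA almost surely converges under all totally asynchronous schedules, even if $m=1$. The fixed points are bounded uniformly in $q$ by \eqref{apriori} below. Hence for $q\le1/2$ the error is at most $Ce^{-cq\,d_v(t)}$, with $C,c>0$ independent of $q$ and of the schedule. By Theorem~\ref{fix}(b), taking $q$ of order $\varepsilon$ gives an $\varepsilon$-minimizer of $\mathcal J_\nu$ at depth $O(\varepsilon^{-1}\log\varepsilon^{-1})$.

\subsection{Sharpness results}

\begin{theorem}[Optimality]\label{lower}
(a) There is an absolute constant $C$ with the following property. Let $N\ge3$ be odd and $q,\mu_0\in(0,1/2]$. On the directed $N$-cycle there is an instance with $n=3$, $m=2$, $\theta=1$, $\mu=\mu_0$, and $N\le L\le4N$, whose synchronous iterates satisfy
\[
\|x_v(t)-x_v^\star\|\ge R\exp\Big(-\frac{C\,q\mu}{(1+qL)^2}\,t\Big)
\]
for all $v,t$, where $R=\max_v\|x_v(0)-x_v^\star\|>0$.

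(b) For every $P$, $q$, $\alpha$, and $\tau\ge2$, there are data with $\tau_v\|A_v\|^2=\tau$ for all $v$, an initial condition, and a $2$-bounded schedule for which $X(t)$ does not converge.
\end{theorem}

The example in (a) has no delays. Therefore, per unit of depth, the worst case over all schedules has the same order as the synchronous worst case. For fixed $\mu$ and $L$, the exponent is of order $q\mu$ when $q\le1/L$ and of order $\mu/(qL^2)$ beyond. In particular, giving more weight to the gradient can slow a directed network down.

\section{Concluding remarks}
DISTA needs neither a regular graph nor a common clock. We have characterized when it withstands unbounded delays, and determined its worst-case rate in $q$, $\mu$, and $L$. The parameter $\mu$ depends on the fixed point and on the initial distance, as it does for centralized thresholding. We do not claim that the bound is sharp in $\theta$ or on each individual graph. Finding the sharp rate when the fixed point is not unique remains open.

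\appendices
\section{Proof of Theorem~\ref{fix}}
Since $2H_v-H_v^2\succeq\theta H_v$ and $H_v^2\preceq2H_v$, we have
\begin{equation}\label{Hineq}
\begin{gathered}
\|(I-H_v)e\|^2\le\|e\|^2-\theta\ip{e}{H_ve},\\
\|H_ve\|^2\le2\ip{e}{H_ve}.
\end{gathered}
\end{equation}

\emph{Existence.} By \eqref{firm} and \eqref{Hineq}, $\Gamma$ is nonexpansive for the norm $\max_v\|x_v\|$. So $X=\vartheta\,\Gamma X$ has a solution for each $\vartheta\in(0,1)$. Any solution with $\vartheta\in(0,1]$ satisfies
\[
\ip{x_v}{\psi_v(X)}=\|x_v\|^2/\vartheta+\alpha\|x_v\|_1.
\]
Average this with weights $\nu_v$. Stationarity of $\nu$ gives $\sum_{v,w}\nu_vW_{vw}\ip{x_v}{x_w}\le\sum_v\nu_v\|x_v\|^2$, and therefore
\begin{equation}\label{apriori}
\begin{split}
\frac{\alpha}{q}\sum_v\nu_v\|x_v\|_1&\le\sum_v\nu_v\tau_v\ip{A_vx_v}{y_v-A_vx_v}\\
&\le\frac14\sum_v\nu_v\tau_v\|y_v\|^2.
\end{split}
\end{equation}
Thus the solutions have a limit point $X^\star\in\Fix(\Gamma)$ as $\vartheta\uparrow1$, and $\Fix(\Gamma)$ is bounded.

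\emph{Structure.} Put $\psi_v^\star=\psi_v(X^\star)$ and
\[
\mathcal B_v=\{e:\chi(\psi_v^\star+e)=z_v\},\quad K=\bigcap_v(\ker A_v\cap\mathcal B_v).
\]
Each $\mathcal B_v$ is a product of closed intervals, so $K$ is a polyhedron. If $e\in K$, then $\psi_v(X^\star+e\one^\T)=\psi_v^\star+e$, whose image under $\eta$ is $x_v^\star+e$. Hence $X^\star+e\one^\T$ is fixed, and $K$ is bounded.

Conversely, let $X$ be fixed, $e_v=x_v-x_v^\star$, and $g_v=\chi(\psi_v(X))-z_v$. Then
\begin{equation}\label{diff}
e_v+g_v=(1-q)\sum_wW_{vw}e_w+q(I-H_v)e_v.
\end{equation}
Choose $v$ with $\|e_v\|$ maximal. The right side is a convex combination of vectors of norm at most $\|e_v\|$. By \eqref{firm}, its squared norm is at least $\|e_v\|^2+\|g_v\|^2$. So $g_v=0$, and by strict convexity all vectors with positive weight equal $e_v$. That is, $H_ve_v=0$, and $e_w=e_v$ whenever $W_{vw}>0$. Irreducibility propagates this to all nodes, so all $e_w$ equal a single $e\in K$.

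\emph{Part (b).} The fixed-point equation reads
\[
(1-q)\Big(x_v^\star-\sum_wW_{vw}x_w^\star\Big)=q\tau_vA_v^\T(y_v-A_vx_v^\star)-z_v.
\]
The right side is $O(q)$ by \eqref{apriori}. The kernel of $I-W$ is spanned by $\one$, so $x_v^\star-x_w^\star=O(q)$. Averaging with weights $\nu_v$ gives
\begin{equation}\label{avg}
\sum_v\nu_v\tau_vA_v^\T(y_v-A_vx_v^\star)=\lambda\sum_v\nu_vz_v/\alpha.
\end{equation}
Thus $e=0$ minimizes the convex function
\[
G(e)=\sum_w\nu_w\big(\tau_w\|y_w-A_w(x_w^\star+e)\|^2+2\lambda\|x_w^\star+e\|_1\big).
\]
Let $\widehat x$ minimize $\mathcal J_\nu$. Then $G(0)=\mathcal J_\nu(x_v^\star)+O(q)$ and $G(\widehat x-x_v^\star)=\mathcal J_\nu(\widehat x)+O(q)$, which proves the claim.\qed

\section{Proof of Theorem~\ref{rate}}
Fix a schedule and put $e_v(t)=x_v(t)-x_v^\star$. At an update,
\begin{equation}\label{err}
\begin{gathered}
e_v(t+1)=\bar e-g,\qquad g=\chi(\psi_v^\star+\bar e)-z_v,\\
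\bar e=(1-q)\sum_{w,u}P_{vw}P_{wu}e_u(\sigma_{vwu}(t))+q(I-H_v)e_v(t).
\end{gathered}
\end{equation}
By \eqref{firm}, \eqref{Hineq}, and induction, all the vectors $e_v(t)$ and $\bar e$ have norm at most $R$.

Write $e=e_v(t+1)$. By \eqref{sign}, $g_ie_i\ge0$. If $|z_{v,i}|<\alpha$, then $x_{v,i}^\star=0$, and so
\[
g_ie_i=\alpha|e_i|-z_{v,i}e_i\ge(\alpha-|z_{v,i}|)e_i^2/R.
\]
Consequently,
\begin{equation}\label{margin}
\ip{g}{e}=\sum_i|g_i||e_i|\ge q\ip{e}{\Lambda_ve}.
\end{equation}

\emph{The backward walk.} Start from a pair $(V_0,T_0)=(v,t)$ with $d_v(t)\ge L$. Given $(V_k,T_k)$ with $k<L$, let $t'<T_k$ be the last update time of $V_k$ before $T_k$. The next pair is
\begin{itemize}
\item $(V_k,t')$ with probability $q$, which we call a \emph{local step};
\item $(u,\sigma_{V_kwu}(t'))$ with probability $(1-q)P_{V_kw}P_{wu}$, for each $(w,u)$.
\end{itemize}
The depth drops by at most one per step, so $t'$ exists. For every schedule, $(V_k)$ is a Markov chain with transition matrix $Q$.

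Let $Y_k=e_{V_k}(T_k)$ and $\widehat Y_k=e_{V_k}(t')$, and let $g_k$ be the vector $g$ of the update of $V_k$ at $t'$. Put $Z_{k+1}=(I-H_{V_k})Y_{k+1}$ after a local step, and $Z_{k+1}=Y_{k+1}$ otherwise. Note that $Y_{k+1}=\widehat Y_k$ after a local step. If $\E_k$ denotes expectation given the first $k$ steps, \eqref{err} becomes
\begin{equation}\label{drift}
\begin{aligned}
\E_kZ_{k+1}&=Y_k+g_k,\\
\E_kY_{k+1}&=Y_k+g_k+qH_{V_k}\widehat Y_k.
\end{aligned}
\end{equation}
Define the nonnegative numbers
\begin{gather*}
a_k=q\,\E\ip{\widehat Y_k}{H_{V_k}\widehat Y_k},\qquad b_k=\E\ip{g_k}{Y_k},\\
c_k=\E\|Z_{k+1}-Y_k\|^2,\qquad\Delta=\sum_{k<L}(a_k+2b_k+c_k).
\end{gather*}

\begin{lemma}\label{energy}
We have $\theta\Delta\le\E\|Y_L\|^2-\|Y_0\|^2$, and $\E\|Y_{k+1}-Y_k\|^2\le4a_k+2c_k$ for $k<L$.
\end{lemma}
\begin{proof}
By \eqref{drift}, $\E\|Z_{k+1}\|^2=\E\|Y_k\|^2+2b_k+c_k$. By \eqref{Hineq}, $\E\|Y_{k+1}\|^2\ge\E\|Z_{k+1}\|^2+\theta a_k$. Summing over $k$ and using $\theta\le1$ gives the first claim. The second follows from $\E\|Y_{k+1}-Z_{k+1}\|^2=q\,\E\|H_{V_k}\widehat Y_k\|^2\le2a_k$.
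\end{proof}

We next show that $Y_k$ stays close to $Y_0$. Bounding $\sum_kg_k$ by the Cauchy--Schwarz inequality would cost a factor $L$, whereas the sharp rate allows only $1+qL$. We therefore use a substitute for the squared distance whose $i$-th partial derivative vanishes at $e_i=0$.

\begin{lemma}\label{test}
For each $x\in\R^n$ there is a function $\Phi$ with $2$-Lipschitz gradient such that $\Phi(x)=0$ and, for all $e$ and $i$,
\begin{gather*}
\|e-x\|^2\le3\Phi(e),\qquad\|\nabla\Phi(e)\|^2\le4\Phi(e),\\
|\partial_i\Phi(e)|\le2|e_i|.
\end{gather*}
\end{lemma}
\begin{proof}
Let $\varphi(s)=\frac12-s|s|$ for $s\le\frac12$, and $\varphi(s)=(s-1)^2$ for $s\ge\frac12$. Its derivative is $-2|s|$ on the first range and $2(s-1)$ on the second. Hence $\varphi'$ is $2$-Lipschitz, $|\varphi'(s)|\le2|s|$, and $\varphi'^2\le4\varphi$.

The difference $3\varphi(s)-(s-1)^2$ equals $2(s+\frac12)^2$ for $s\le0$, equals $\frac12+2s(1-2s)$ on $[0,\frac12]$, and equals $2(s-1)^2$ afterwards. It is therefore nonnegative. Take $\Phi(e)=\sum_ix_i^2\varphi(e_i/x_i)$, with the $i$-th term replaced by $e_i^2$ if $x_i=0$.
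\end{proof}

\begin{lemma}\label{close}
For $k\le L$, $\E\|Y_k-Y_0\|^2\le24(1+qL)\Delta$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{test} with $x=Y_0$, and let $F=\max_{k\le L}\E\Phi(Y_k)$. By \eqref{margin}, $\E\ip{\nabla\Phi(Y_k)}{g_k}\le2b_k$. By the Cauchy--Schwarz inequality and \eqref{Hineq},
\[
\E\ip{\nabla\Phi(Y_k)}{qH_{V_k}\widehat Y_k}\le2\sqrt{2qFa_k}.
\]
The Lipschitz bound on $\nabla\Phi$, \eqref{drift}, and Lemma~\ref{energy} now give
\[
\E\Phi(Y_{k+1})-\E\Phi(Y_k)\le2b_k+2\sqrt{2qFa_k}+4a_k+2c_k.
\]
Since $\Phi(Y_0)=0$ and $\sum_{k<L}\sqrt{a_k}\le\sqrt{L\Delta}$,
\[
F\le4\Delta+2\sqrt{2qLF\Delta}\le4\Delta+F/2+4qL\Delta.
\]
So $F\le8(1+qL)\Delta$, and $\E\|Y_k-Y_0\|^2\le3F$.
\end{proof}

\begin{proposition}\label{sharp}
We have $(1+\kappa)\|Y_0\|^2\le\E\|Y_L\|^2$, where
\[
\kappa=\frac{\theta\,qL\mu}{384(1+qL)^2}.
\]
\end{proposition}
\begin{proof}
Write $Y_0=\widehat Y_k+(Y_k-\widehat Y_k)+(Y_0-Y_k)$. We have $\|H_v\|\le2$ and
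\[
q\,\E\|\widehat Y_k-Y_k\|^2\le\E\|Y_{k+1}-Y_k\|^2\le4a_k+2c_k.
\]
It follows that
\[
q\,\E\ip{Y_0}{H_{V_k}Y_0}\le27a_k+12c_k+6q\,\E\|Y_k-Y_0\|^2.
\]
Similarly, \eqref{margin} and $\|\Lambda_v\|\le1$ give
\[
q\,\E\ip{Y_0}{\Lambda_{V_k}Y_0}\le2b_k+2q\,\E\|Y_k-Y_0\|^2.
\]
Add these inequalities and sum over $k<L$. As $Y_0$ is deterministic, \eqref{mix} bounds the left side from below. With Lemma~\ref{close} we obtain
\begin{align*}
\tfrac12qL\mu\|Y_0\|^2&\le27\Delta+192\,qL(1+qL)\Delta\\
&\le192(1+qL)^2\Delta.
\end{align*}
The first claim of Lemma~\ref{energy} completes the proof.
\end{proof}

\textbf{Proof of Theorem~\ref{rate}.} If the starting pair has depth at least $(j+1)L$, then $(V_L,T_L)$ has depth at least $jL$. Proposition~\ref{sharp} and induction on $j$ yield
\begin{equation}\label{iter}
\|e_v(t)\|^2\le R^2(1+\kappa)^{-\lfloor d_v(t)/L\rfloor}.
\end{equation}
Since $\mu\le3$, we have $\kappa\le1/512$ and $\log(1+\kappa)\ge\frac{512}{513}\kappa$. Taking square roots gives the stated bound, because $768\cdot\frac{513}{512}<800$.\qed

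\section{Proof of Theorem~\ref{conv}}
We use the same walk, with any $R>\max_v\|e_v(0)\|$. Let $\Pi$ be the projection onto $K$, $r(e)=e-\Pi e$, and $f(e)=\|r(e)\|^2$. The map $r$ is $1$-Lipschitz, and $\ip{r(e)}{\Pi e-p}\ge0$ for all $p\in K$. Expanding $\|r(e')\|^2$ therefore gives
\begin{equation}\label{breg}
f(e')\ge f(e)+2\ip{r(e)}{e'-e}+\|r(e')-r(e)\|^2.
\end{equation}
Since $K\subseteq\ker H_v$, \eqref{Hineq} applied to $e-\Pi e$ gives
\begin{equation}\label{fgrad}
f((I-H_v)e)\le f(e)-\theta\ip{e}{H_ve}.
\end{equation}
Since $K\subseteq\mathcal B_v$, \eqref{firm} applied to $\psi_v^\star+\bar e$ and $\psi_v^\star+\Pi\bar e$ gives, at each update,
\begin{equation}\label{fthr}
f(e_v(t+1))+\|g\|^2\le f(\bar e).
\end{equation}
Let $\beta$ be the least positive number among $q$ and the weights $(1-q)P_{vw}P_{wu}$.

\begin{proposition}\label{soft}
There is $\kappa'>0$, independent of the schedule and of the starting pair, such that $(1+\kappa')f(Y_0)\le\E f(Y_L)$.
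\end{proposition}
\begin{proof}
Implied constants depend only on the data, the algorithm parameters, $X^\star$, and $R$. A \emph{path} is a realization of the $L$ steps that has positive probability. This probability is at least $\beta^L$.

\emph{Step 1: bounds along every path.} Let $D=\E f(Y_L)-f(Y_0)$. Apply \eqref{breg} with $e=Y_k+g_k$ and $e'=Z_{k+1}$; the linear term has mean zero by \eqref{drift}. Together with \eqref{fgrad} and \eqref{fthr}, this gives
\[
D\ge\sum_{k<L}\Big(\theta a_k+\E\|r(Z_{k+1})-r(Y_k+g_k)\|^2+\E\|g_k\|^2\Big).
\]
So on every path the vectors $A_{V_k}\widehat Y_k$, $g_k$, and $r(Z_{k+1})-r(Y_k+g_k)$ are $O(\sqrt D)$. Put $r_k=r(Y_k)$ and $p_k=\Pi Y_k$. As $r$ is $1$-Lipschitz, on every path
\begin{equation}\label{rclose}
\|r_k-r_0\|=O(\sqrt D),\qquad k\le L.
\end{equation}
By \eqref{drift}, $\E Y_k-Y_0=O(\sqrt D)$, and hence $\E p_k-p_0=O(\sqrt D)$. The variable $\ip{r_0}{p_0-p_k}$ is nonnegative, so on every path
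\begin{equation}\label{pclose}
\ip{r_0}{p_0-p_k}=O(\|r_0\|\sqrt D).
\end{equation}

\emph{Step 2: each local constraint is nearly met on some path.} Fix $w\in\V$. By \eqref{mix}, some path has $V_k=w$ with $k<L$. The vector $\widehat Y_k$ is the value of $Y_{k+1}$ on a path, so \eqref{rclose} gives
\[
A_wY_k=A_w\widehat Y_k+A_w\big(r_k-r(\widehat Y_k)\big)=O(\sqrt D).
\]
Thus $\dist(Y_k,\ker A_w)=O(\sqrt D)$.

Next, $s\mapsto\chi(\psi_{w,i}^\star+s)-z_{w,i}$ is continuous, nondecreasing, piecewise linear, and zero at $0$. On $[-R,R]$, its modulus is therefore at least a positive constant times the distance to its zero set. Hence $\dist(Y_k+g_k,\mathcal B_w)=O(\|g_k\|)$, and $\dist(Y_k,\mathcal B_w)=O(\sqrt D)$.

\emph{Step 3: combining the constraints.} Describe each set $\ker A_w$ and $\mathcal B_w$ by finitely many inequalities $\ip{n_l}{e}\le h_l$. Together they describe $K$. As $r_0$ is normal to $K$ at $p_0$, Farkas' lemma gives $r_0=\sum_l\omega_ln_l$, where $\omega_l>0$ and the sum runs over inequalities active at $p_0$. By Carath\'eodory's theorem these $n_l$ may be taken linearly independent. There are finitely many such families, so $\sum_l\omega_l=O(\|r_0\|)$.

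For each $l$ in the sum, Step 2 provides a path and an index $k$ with $\ip{n_l}{Y_k}-h_l\le O(\sqrt D)$. On that path,
\begin{align*}
\omega_l\ip{n_l}{r_0}={}&\omega_l\ip{n_l}{r_0-r_k}+\omega_l(\ip{n_l}{Y_k}-h_l)\\
&+\omega_l(h_l-\ip{n_l}{p_k}).
\end{align*}
Because $p_k\in K$, the last term is at most
\[
\sum_j\omega_j(h_j-\ip{n_j}{p_k})=\ip{r_0}{p_0-p_k}.
\]
By \eqref{rclose} and \eqref{pclose}, $\omega_l\ip{n_l}{r_0}\le O(\|r_0\|\sqrt D)$. Summing over at most $n$ indices gives $\|r_0\|^2=O(\|r_0\|\sqrt D)$. So $f(Y_0)=O(D)$, which is the claim.
\end{proof}

\textbf{Proof of Theorem~\ref{conv}.} Part (a) follows from Proposition~\ref{soft} by the induction that gave \eqref{iter}.

\emph{Part (b).} If $K=\{0\}$, convergence follows from (a). Otherwise, take a nonzero $e\in K$ and initial errors $e_v(0)=s_v(0)e$, with $s_v(0)\in[0,1]$, $s_1(0)=1$, and $s_2(0)=0$. Since $K$ contains the segment $[0,e]$, \eqref{err} gives $e_v(t)=s_v(t)e$, where
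\begin{equation}\label{cons}
s_v(t+1)=qs_v(t)+(1-q)\sum_{w,u}P_{vw}P_{wu}s_u(\sigma_{vwu}(t)).
\end{equation}
Let all nodes update at all times, and choose the readings in phases.

In phase 1, node 1 is read at time $0$ and all other nodes at the current time. Then $\one-s(t)$ evolves by $qI+(1-q)W'$, where $W'$ is $W$ with its first column set to zero. This matrix has spectral radius less than one, by irreducibility. End the phase when all $s_v\ge0.9$. In phase 2, do the same with node 2 in place of node 1, until all $s_v\le0.1$.

In phase $j\ge3$, read only the values at the end of phase $j-2$, for $k_j$ steps, where $q^{k_j}\le2^{-j}$. As $\sum_{j\ge3}2^{-j}=1/4$, every odd phase ends with all $s_v\ge0.65$ and every even phase with all $s_v\le0.35$. The schedule is totally asynchronous, and $X(t)$ does not converge.

\emph{Part (c).} Each coordinate of \eqref{err} is the recursion \eqref{cons}, perturbed by the corresponding coordinate of $-qH_ve_v(t)-g$. We have $\|H_ve_v(t)\|\le2\dist(e_v(t),K)$. By \eqref{fthr}, \eqref{fgrad}, and convexity of $f$, $\|g\|^2$ is at most the largest value of $f$ at the errors that are read. By (a) and \eqref{depth}, the perturbation is therefore $O(\rho_1^t)$ for some $\rho_1<1$.

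Fix a coordinate and $t\ge B$. Let $s^+$ and $s^-$ be its largest and smallest values over all nodes and all times in $(t-B,t]$, and put $\osc(t)=s^+-s^-$. First run the unperturbed recursion from time $t$. All values stay in $[s^-,s^+]$. By symmetry, assume that some node has value at most $(s^++s^-)/2$ at time $t$. Call node $u$ \emph{low from $j_0$} if
\[
s_u(t+j)\le s^+-\beta^j\osc(t)/2\quad\text{for all }j\ge j_0.
\]
Since $q\ge\beta$, this inequality persists once it holds, so some node is low from $0$. If $u$ is low from $j_0$ and $W_{vu}>0$, then $v$ is low from $j_0+2B$. Indeed, $v$ updates during $[t+j_0+B-1,\,t+j_0+2B-2]$, and then reads $u$ at a time at least $t+j_0$ with weight at least $\beta$. So every node is low from $2B(N-1)$.

Over $J=2BN$ steps, the perturbations change each value by at most $O(\rho_1^t)$. Hence
\[
\osc(t+J)\le(1-\beta^J/2)\osc(t)+O(\rho_1^t).
\]
Thus $\osc(t)$ decays geometrically, and so do the increments $e_v(t+1)-e_v(t)$. All $e_v(t)$ converge geometrically to a common vector, which lies in $K$ by (a).\qed

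\section{Proof of Theorem~\ref{generic}}
Let $A\in\R^{mN\times n}$ stack the matrices $A_v$, and let $A_I$ consist of its columns indexed by $I$. The set $S=\{\sum_v\epsilon_v\nu_v:\epsilon_v=\pm1\}$ is finite. Almost every $A$ has two properties:
\begin{enumerate}
\item any set of at most $mN$ columns is linearly independent;
\item if $|I|=mN+1$, the range of $A_I^\T$ contains no nonzero vector of $S^I$.
\end{enumerate}
For the second, note that $\det[A_I^\T,s]$ is a nonzero polynomial in $A$ for each fixed $s\ne0$.

Fix such an $A$. Suppose that $\mu\to0$ along some sequence of values of $q$ and corresponding fixed points. If all $y_v=0$, then \eqref{apriori} gives $X^\star=0$, so $z_v=0$ and $\mu\ge\min\{1,\lambda/R\}$. Hence some $y_v\ne0$.

By \eqref{apriori}, we may assume that $x_v^\star\to x_v$ and $z_v/\alpha\to s_v\in[-1,1]^n$. The diagonal entries of $\Lambda_v$ then tend to $\min\{1,\lambda(1-|s_{v,i}|)/R\}$. The limit of $\sum_v\nu_v(H_v+\Lambda_v)$ is singular. Any nonzero vector in its kernel lies in $\ker A$ and is supported on
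\[
\{i:|s_{v,i}|=1\text{ for all }v\}.
\]
By property 1, this set contains a set $I$ of size $mN+1$.

Let $\varrho$ stack the vectors $\nu_v\tau_v(y_v-A_vx_v)/\lambda$. Passing to the limit in \eqref{avg} gives $A_I^\T\varrho\in S^I$. Property 2 gives $A_I^\T\varrho=0$, and property 1 gives $\varrho=0$. So $y_v=A_vx_v$ for all $v$. The limit of the first inequality in \eqref{apriori} now forces all $x_v=0$. Hence all $y_v=0$, a contradiction.

Thus $\mu$ is bounded away from zero for each $R$. Uniqueness follows from Theorem~\ref{rate}, applied to the synchronous iteration started at any fixed point.\qed

\section{Proof of Theorem~\ref{lower}}
We first record a standard Markov chain estimate.

\begin{lemma}\label{hit}
$L\le1+2h/(1-q)$.
\end{lemma}
\begin{proof}
Let $G_j(v,w)=\sum_{k<j}(Q^k)_{vw}$, and let $T\ge0$ be the hitting time of $w$ from $v$ under $Q$. Then $\E T\le h/(1-q)$. By the strong Markov property,
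\[
G_j(v,w)=\E\,G_{\max\{j-T,0\}}(w,w)\le G_j(w,w).
\]
Averaging over $v$ with weights $\nu_v$ shows that $G_j(w,w)\ge j\nu_w$ for every $j$. Therefore $G_j(v,w)\ge(j-\E T)\nu_w$, which is at least $j\nu_w/2$ if $j\ge2h/(1-q)$.
\end{proof}

\textbf{Proof of part (a).} Let $\V=\mathbb Z/N\mathbb Z$ and $P_{v,v+1}=1$. As $N$ is odd, $W$ is again an $N$-cycle, and $h=N-1$. Some node is first reachable at step $N-1$, so $L\ge N$. Lemma~\ref{hit} gives $L\le4N$.

Let $U$ be the rotation of $\R^3$ by $2\pi/N$ about the third axis. Put $b=(\sqrt{\mu_0},0,\sqrt{1-\mu_0})^\T$ and $b_v=U^vb$. Let the rows of $A_v$ form an orthonormal basis of $b_v^\perp$, and take $\tau_v=1$ and $y_v=A_v\one$. Then $H_v=I-b_vb_v^\T$, $\theta=1$, and
\[
\frac1N\sum_vH_v=\mathrm{diag}(1-\mu_0/2,\,1-\mu_0/2,\,\mu_0).
\]
Consider the linear system
\[
e_v=(1-q)e_{v+2}+q(I-H_v)e_v-\alpha\one,\qquad v\in\V.
\]
Its homogeneous part has only the zero solution, by the argument following \eqref{diff}. So it has a unique solution, proportional to $\alpha$. For small $\alpha$, the vectors $x_v^\star=\one+e_v$ have positive entries and form a fixed point of $\Gamma$. Then $z_v=\alpha\one$, $\Lambda_v=0$, and $\mu=\mu_0$. Moreover, $\Gamma$ is affine near $X^\star$.

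Near $X^\star$, an error of the form $(U^v\xi)_{v\in\V}$ is mapped to $(U^vM\xi)_{v\in\V}$, where $M=(1-q)U^2+qbb^\T$. For $\gamma\in[0,q/2]$, put
\begin{gather*}
p=q-\gamma,\qquad\zeta=(1-q)(1-e^{4\pi\mathrm i/N}),\\
\xi=\big((1-\gamma)I-(1-q)U^2\big)^{-1}b.
\end{gather*}
Then $M\xi=(1-\gamma)\xi$ if $q\ip{b}{\xi}=1$. Identifying the plane of rotation with $\mathbb C$, we find
\[
\ip{b}{\xi}=\frac{1-\mu}{p}+\mu\,\mathrm{Re}\frac1{p+\zeta}.
\]
So the condition $q\ip{b}{\xi}=1$ is equivalent to
\begin{equation}\label{eig}
\gamma=q\mu\,\frac{p\,\mathrm{Re}\,\zeta+|\zeta|^2}{p^2+2p\,\mathrm{Re}\,\zeta+|\zeta|^2}.
\end{equation}
The right side is continuous in $\gamma$ and lies in $(0,q\mu)\subseteq(0,q/2)$. Hence \eqref{eig} has a solution $\gamma\in(0,q/2)$.

We have $\mathrm{Re}\,\zeta=|\zeta|^2/(2(1-q))\le|\zeta|^2$, $|\zeta|\le4\pi/N$, and $q/2\le p\le1$. Therefore
\[
\gamma\le q\mu\min\Big\{1,\frac{128\pi^2}{(qN)^2}\Big\}\le\frac{C'q\mu}{(1+qL)^2}
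\]
for an absolute constant $C'$. Take $x_v(0)=x_v^\star+R\,U^v\xi/\|\xi\|$ with $R$ small. The iterates stay in the affine region, and $\|x_v(t)-x_v^\star\|=R(1-\gamma)^t\ge Re^{-2\gamma t}$.\qed

\textbf{Proof of part (b).} Take $n=m=1$, $A_v=1$, $\tau_v=\tau$, and $y_v=y>\alpha/(q\tau)$. Let all nodes start from the same value and update at all times, with $\sigma_{vwu}(t)=\max\{t-1,0\}$. They keep a common value $x(t)$. Any limit solves $x=\eta(x+q\tau(y-x))$, so it minimizes $q\tau(y-x)^2/2+\alpha|x|$ and equals $x^\star=y-\alpha/(q\tau)>0$.

Put $e(t)=x(t)-x^\star$, $e(-1)=e(0)\ne0$, and
\[
\bar e(t)=(1-q)e(t-1)-q(\tau-1)e(t).
\]
Then $e(t+1)=\bar e(t)$ if $\bar e(t)\ge-x^\star$, and $e(t+1)\le-x^\star$ otherwise.

The polynomial $s^2+q(\tau-1)s-(1-q)$ takes the value $q(2-\tau)\le0$ at $s=-1$. So its roots satisfy $s_-\le-1$ and $0<s_+<1$. Since $e(-1)=e(0)$, the solution of the linear recursion has a nonzero component along $s_-^t$, and eventually alternates in sign. For small $|e(0)|$, the true errors follow the linear recursion until two consecutive errors have strictly opposite signs.

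Let $\delta>0$ be the least of $x^\star$ and the moduli of these two errors. If $e(t-1)$ and $e(t)$ have opposite signs and moduli at least $\delta$, then $\bar e(t)$ has the sign of $e(t-1)$ and modulus at least $\delta$, because $\tau\ge2$. The same then holds for $e(t+1)$. By induction, $|e(t)|\ge\delta$ for all later $t$, so $x(t)$ does not converge.\qed

\end{document}
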